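\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EV}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A Note on the Limits of Closed-Form Formulae\\ for the Killing Rate of the Shiryaev Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known formula for the quasi-stationary distribution of the Shiryaev martingale on $[A,+\infty)$ involves the killing rate $\lambda_A$, which for $A<A^*\approx1.266$ is given only implicitly. We prove that on $(0,A^*)$ the function $\lambda_A$ satisfies no algebraic differential equation. We also determine how well it can be approximated, as $A\to0+$, by analytic solutions of such equations of order at most $N$ whose derivatives grow at most polynomially in $1/A$. The supremum of the exponents $\kappa$ for which an error $O(\lambda_A^\kappa)$ is attainable equals $2\lfloor N/2\rfloor+1$. For a class of diffusions with meromorphic coefficients at a strongly repelling endpoint, which includes the Ornstein--Uhlenbeck process, the exponent lies between $N$ and a constant multiple of $N$ for $N\ge1$.
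\end{abstract}

\section{Introduction and problem formulation}\label{sec:intro}

The Shiryaev martingale is the case $\alpha=0$ of the Shiryaev process
\begin{equation}\label{eq:sde}
dX_t=(1+\alpha X_t)\,dt+X_t\,dB_t,\qquad X_0=x>0,
\end{equation}
where $(B_t)_{t\ge0}$ is standard Brownian motion. The process comes from quickest change-point detection~\cite{Shiryaev} and also appears in the pricing of Asian options~\cite{Linetsky}. We kill it at the time $S_A\triangleq\inf\{t\ge0\colon X_t=A\}$, where $0<A<x$, and study the killing rate
\begin{equation}\label{eq:rate}
\lambda_A\triangleq\sup\{\lambda\colon \EV_x[e^{\lambda S_A}]<+\infty\},
\end{equation}
which does not depend on $x$.

The problem of finding the martingale's quasi-stationary cdf $Q_A(x)$ was posed in~\cite[Section~7.8.2]{CMS} and solved by Polunchenko, Mart\'inez and San Mart\'in~\cite{PMS}. Their solution has a threshold $A^*\approx1.266$. If $A\ge A^*$, then $\lambda_A=1/8$, and $Q_A(x)$ is a combination of Whittaker functions with fixed indices. If $A<A^*$, then the indices depend on $\lambda_A$, which is the only root in $(0,1/8)$ of
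\begin{equation}\label{eq:root}
M_{1,\frac12\sqrt{1-8\lambda}}\left(2/A\right)=0.
\end{equation}
It is remarked in~\cite{PMS}, without proof, that this root has no closed form. The formulae for the companion problem on $[0,A]$ contain a similar unresolved root~\cite{Pol,LPP}. We ask how far the solution of~\cite{PMS} can be improved by eliminating the root of~\eqref{eq:root}, exactly or approximately.

To make the question precise, let $K$ be the field of germs of meromorphic functions at $0$, and let $f$ be analytic on some interval $(0,\varepsilon)$. The \emph{order} of $f$ is the transcendence degree of $K\langle f\rangle\triangleq K(f,f',f'',\dots)$ over $K$. It is at most $N$ exactly when $P(f,f',\dots,f^{(N)})=0$ for a nonzero polynomial $P$ over $K$. A formula built from algebraic operations and $N$ exponentials, logarithms or indefinite integrals has order at most $N$. Each Bessel or Whittaker function with fixed indices adds at most two. We call $f$ \emph{tempered} if $f$ and each of its derivatives are bounded near $0$ by some power of $1/A$. The quantity of interest is
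\begin{equation}\label{eq:kappa}
\kappa_N\triangleq\sup\bigl\{\kappa\colon f(A)-\lambda_A=O(\lambda_A^\kappa)\text{ as }A\to0+\text{ for some tempered $f$ of order}\le N\bigr\}.
\end{equation}
Some restriction on the derivatives is unavoidable, because the analytic solutions of one fixed polynomial differential equation approximate every continuous function to any prescribed positive continuous error~\cite{BP}.

For the martingale $\lambda_A\asymp A^{-2}e^{-2/A}$, so $\kappa_N$ counts the powers of $e^{-2/A}$ that a formula of order $N$ can capture. Our main result, Theorem~\ref{thm:main}, is that
\[
\kappa_N=2\lfloor N/2\rfloor+1\quad\text{for all }N\ge0.
\]
It consists of a lower bound on the error of every tempered function of order at most $N$, and a construction with the matching exponent. It follows that $\lambda_A$ satisfies no algebraic differential equation on any subinterval of $(0,A^*)$. It also follows that $Q_A(x)$, as a function of two variables, is differentially algebraic for $A>A^*$ but not for $A<A^*$ (Corollary~\ref{cor}).

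The steps of size two reflect a symmetry of the martingale: if $\alpha<1/2$ and $2\alpha\notin\mathbb Z$, then $\kappa_N=N$ for $N\ge1$. Linear growth of $\kappa_N$ holds for every diffusion that satisfies hypotheses (H1) and (H2) of Section~\ref{sec:prelim} (Theorem~\ref{thm:general}). These require coefficients that are meromorphic at a strongly repelling left endpoint, and a positive killing rate at some level.

To our knowledge, neither the exponents nor the differential transcendence of these killing rates has been established before. The closest work is the parameterized differential Galois theory of Cassidy and Singer~\cite{CS} and Dreyfus~\cite{Dreyfus}. It treats the dependence of solutions and Stokes matrices on a parameter, rather than that of zeros of solutions, and our Lemma~\ref{lem:galois} applies its ideas to finite Taylor expansions. Binyamini, Kiro, Kozma and Pila~\cite{BKKP} use Stokes matrices to study zeros of Bessel functions, but with the index fixed. Approximation exponents in differential algebra go back to Kolchin~\cite{Kolchin}, who bounded how well rational functions approximate differentially algebraic ones.

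\section{Preliminaries}\label{sec:prelim}

Consider a diffusion $dX_t=b(X_t)\,dt+\sqrt{a(X_t)}\,dB_t$ on $(0,+\infty)$, with $a>0$ and $b$ continuous. Define $\lambda_A$ and $\kappa_N$ by~\eqref{eq:rate} and~\eqref{eq:kappa}. We assume throughout:
\begin{itemize}
\item[(H1)] Near $0$ the functions $a$ and $b$ belong to $K$, and $xb/a\to+\infty$ and $b^2/a\to+\infty$ as $x\to0+$.
\item[(H2)] $\lambda_{A_0}>0$ for some $A_0>0$.
\end{itemize}
The process~\eqref{eq:sde} qualifies if $\alpha<1/2$, since the drift of $\log X_t$ tends to $\alpha-1/2$ at infinity. So does every diffusion $dY_t=\mu(Y_t)\,dt+dB_t$ in which $\mu$ is a polynomial of odd degree with negative leading coefficient. To see this, make a smooth increasing change of variable that equals $x=-1/y$ near $y=-\infty$.

All real-variable asymptotic statements refer to $x\to0+$, and primes denote derivatives in $x$. Let $\T$ be the ring of tempered complex-valued germs. A germ is \emph{flat} if it and all its derivatives are $O(x^k)$ for every $k$. Our lower bounds rest on the following version of Abhyankar's inequality from valuation theory.

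\begin{lemma}\label{lem:count}
Let $f\neq0$ be flat. Suppose $K\langle f\rangle$ contains germs $g_1,\dots,g_N$ with asymptotic expansions $\hat g_1,\dots,\hat g_N\in\C((x))$ that are algebraically independent over $K$. Then $f$ has order at least $N+1$.
\end{lemma}
\begin{proof}
Otherwise there is a nontrivial relation $\sum_jP_j(g_1,\dots,g_N)f^j=0$ over $K$. After division by a power of $f$ we may assume $P_0\ne0$. Then $P_0(g_1,\dots,g_N)=O(x^k)$ for every $k$, so $P_0(\hat g_1,\dots,\hat g_N)=0$, a contradiction.
\end{proof}

The independent series will come from the eigenvalue equation
\begin{equation}\label{eq:ode}
\varphi''+p\,\varphi'+\lambda w\,\varphi=0,\qquad p\triangleq2b/a,\quad w\triangleq2/a.
\end{equation}
By (H1), $p\sim p_0x^{-r-1}$ with $p_0>0$ and an integer $r\ge1$, and $g\triangleq4w/p^2$ has a zero of some order $n\ge1$ at the origin. The substitution $\varphi'/\varphi=p(F-1)/2$ gives
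\begin{equation}\label{eq:F}
F^2=1-\lambda g-\frac2p\,F'-\frac{2p'}{p^2}\,(F-1).
\end{equation}
This equation has two solutions in $\C[\lambda][[x]]$, with constant terms $1$ and $-1$. They yield, in this order, formal solutions
\[
\hat\varphi_i(x,\lambda)=e^{P_i(1/x,\lambda)}\,x^{\mu_i(\lambda)}\,\hat h_i(x,\lambda),\qquad \hat h_i\in1+x\,\C[\lambda][[x]],\qquad i=0,1,
\]
where $P_i$ and $\mu_i$ are polynomials and $P_i(0,\lambda)=0$. The leading term of $P_1-P_0$ is $(p_0/r)x^{-r}$, and $\hat\varphi_0(x,0)=1$. We write
\[
\hat\rho\triangleq\hat\varphi_1'/\hat\varphi_1=\sum_{j\ge0}\hat\rho_j\lambda^j,\qquad\hat\rho_j\in\C((x)).
\]

The first-order system for $(\varphi,x^{r+1}\varphi')$ has Poincar\'e rank $r$, and its leading matrix has the distinct eigenvalues $0$ and $-p_0$ for every $\lambda$. The classical existence theorem for such systems~\cite{Sibuya,JMU} says the following. For each $k\in\mathbb Z$ there is a unique solution $\varphi_k$ of~\eqref{eq:ode} asymptotic to $\hat\varphi_{k\bmod2}$ in the sector $|\arg x-k\pi/r|<3\pi/(2r)$. It is entire in $\lambda$. The expansion is uniform on closed subsectors and for bounded $\lambda$, so it can be differentiated in both variables. By uniqueness,
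\begin{equation}\label{eq:stokes}
\varphi_{k+1}=\varphi_{k-1}+\sigma_k(\lambda)\,\varphi_k,\qquad
\varphi_{k+2r}(xe^{2\pi i},\lambda)=e^{2\pi i\mu_{k\bmod 2}}\,\varphi_k(x,\lambda),
\end{equation}
with entire Stokes multipliers $\sigma_k$. Since $\varphi_k(x,0)=1$ for even $k$, we have $\sigma_k(0)=0$ for odd $k$.

We first show that the multipliers are nontrivial. The proof combines polynomial dependence on a parameter with polynomial growth estimates, an idea used by P\'erez-Marco~\cite{PM}, after Il'yashenko, to prove divergence of normal forms.

\begin{lemma}\label{lem:div}
There are an odd $k$ and an even $l$ such that $\sigma_k\not\equiv0$ and $\sigma_l\not\equiv0$.
\end{lemma}
\begin{proof}
Suppose all multipliers of one parity vanish identically. By~\eqref{eq:stokes}, the solutions $\varphi_k$ of the other parity $i$ coincide, and $\varphi_ie^{-P_i}x^{-\mu_i}$ is single-valued and bounded near $0$. Hence one solution $F=\sum F_k(\lambda)x^k$ of~\eqref{eq:F} has a positive radius of convergence for every $\lambda$. By Baire's theorem, $|F_k|\le C^{k+1}$ on some disc.

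We use twice the following consequence of Cauchy's estimates: polynomials of degree $O(k)$ that are bounded by $C^{k+1}$ on a fixed disc have coefficients bounded by $C_1^{k+1}$. Induction in~\eqref{eq:F} gives $\deg F_k\le k/n$. Therefore $F$ is a convergent power series in $x$ and $\lambda x^n$. Equivalently, $F=G(x,\zeta)$, where $\zeta=\sqrt{1-\lambda g(x)}$ and $G=\sum G_j(\zeta)x^j$ is holomorphic near $(0,1)$. In these variables~\eqref{eq:F} reads
\[
G^2=\zeta^2-\frac{2}{xp}\,x\partial_xG-\frac{2p'}{p^2}\,(G-1)+\frac{g'}{pg}\,(\zeta^{-1}-\zeta)\,\partial_\zeta G.
\]
The three fractions are $O(x^r)$, and the last is asymptotic to $\gamma x^r$ with $\gamma=n/p_0$. Thus $G_0=\pm\zeta$, and by induction $G_j$ is a Laurent polynomial whose exponents lie between $1-3\lfloor j/r\rfloor$ and $1$.

Let $t_k$ be the coefficient of $\zeta^{1-3k}$ in $G_{rk}$. The polynomial $\zeta^{3k-1}G_{rk}$ has degree at most $3k$ and is bounded by $C^{k+1}$ near $\zeta=1$, so $|t_k|\le C_1^{k+1}$. On the other hand, the coefficients of $x^{rk}\zeta^{2-3k}$ in the equation give
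\[
t_0=\pm1,\qquad\sum_{i=0}^kt_it_{k-i}=\gamma\,(4-3k)\,t_{k-1},\quad k\ge1.
\]
Put $t_k=-t_0(-t_0\gamma)^ku_k$ for $k\ge1$. Then $u_1=1/2$, and $2u_k=(3k-4)u_{k-1}+\sum_{0<i<k}u_iu_{k-i}$ for $k\ge2$. Hence $u_k\ge(k-1)!/2$, a contradiction.
\end{proof}

Fix such $k$ and $l$, and set $\sigma\triangleq\sigma_l$ and $\tau\triangleq\sigma_k\sigma_l$. Let $d_0$ and $d$ be the orders of vanishing of $\sigma$ and $\tau$ at $\lambda=0$, so that $0\le d_0<d$.

For the process~\eqref{eq:sde} these orders can be computed. Here $r=1$, $P_0=\mu_0=0$, $P_1=2/x$ and $\mu_1=2-2\alpha$. By~\eqref{eq:stokes}, the monodromy $\varphi(x)\mapsto\varphi(xe^{-2\pi i})$ sends $\varphi_0$ to $\varphi_2$ and $\varphi_1$ to $e^{4\pi i\alpha}\varphi_3$. Its trace is therefore $1+e^{4\pi i\alpha}(1+\sigma_1\sigma_2)$. The only other singular point is $x=\infty$. It is regular, with exponents $s$ and $1-2\alpha-s$, where $\lambda=s(1-2\alpha-s)/2$. So the trace also equals $e^{-2\pi is}+e^{2\pi i(s+2\alpha)}$, and we may take
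\begin{equation}\label{eq:tau}
\tau=\sigma_1\sigma_2=\bigl(e^{2\pi is}-1\bigr)\bigl(1-e^{-2\pi i(s+2\alpha)}\bigr).
\end{equation}
If $2\alpha\notin\mathbb Z$, then $d=1$ and $d_0=0$. If $\alpha=0$, then $\tau=-4\sin^2\pi s$ and $d=2$. In this case, too, $d_0=0$: otherwise the monodromy at $\lambda=0$ would be trivial, whereas the solution $\int e^{2/x}dx$ is multivalued.

Return to the general case. For $J\ge0$, let $L_J$ be the differential field generated over $K$ by the coefficients of $1,\lambda,\dots,\lambda^J$ in $\hat\varphi_0$ and $\hat\varphi_1$.

\begin{lemma}\label{lem:galois}
The field $L_J$ has $K$-linear derivations $D_j$ $(j\ge0)$ and $\Delta_j$ $(j\ge1)$ that commute with $d/dx$ and, acting on coefficients, satisfy
\[
D_j\hat\varphi_1\equiv\sigma\tau^j\hat\varphi_0,\qquad\Delta_j\hat\varphi_1\equiv\tau^j\hat\varphi_1\pmod{\lambda^{J+1}}.
\]
The series $\hat\rho_{d_0+dj}$, $j\ge0$, are algebraically independent over $K$.
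\end{lemma}
\begin{proof}
Modulo $\lambda^{J+1}$, equation~\eqref{eq:ode} is a linear system of size $2(J+1)$ over $K$ with Picard--Vessiot field $L_J$. Its formal solutions form the free module over $\C[\lambda]/(\lambda^{J+1})$ with basis $\hat\varphi_0,\hat\varphi_1$. Its exponential parts are $P_i(1/x,0)$, so it has the single level $r$ and the singular directions $k\pi/r$. Consider the Borel sums of the basis in the direction $(k+1/2)\pi/r$. Each exponential is recessive on one side of this direction, so the sums are determined by their asymptotics. Hence they are the truncations of $\varphi_k$ and $\varphi_{k+1}$.

Define module maps $\mathsf E,\mathsf F$ by $\mathsf E\hat\varphi_0=\hat\varphi_1$, $\mathsf F\hat\varphi_1=\hat\varphi_0$ and $\mathsf E\hat\varphi_1=\mathsf F\hat\varphi_0=0$. By~\eqref{eq:stokes}, the Stokes matrices are, up to inversion, $1+\sigma_k\mathsf E$ for odd $k$ and $1+\sigma_l\mathsf F$ for even $l$. We use two standard facts. The Stokes matrices belong to the differential Galois group, by Ramis' theorem~\cite[Theorem~8.10]{vdPS}. The Lie algebra of that group acts on the Picard--Vessiot field by $K$-linear derivations commuting with $d/dx$~\cite[Theorem~1.27]{vdPS}.

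The Stokes matrices are unipotent, so the Lie algebra contains their logarithms $\sigma_k\mathsf E$ and $\sigma_l\mathsf F$. With $\mathsf H=[\mathsf E,\mathsf F]$ and our fixed $k,l$ we have
\[
[\sigma_k\mathsf E,\sigma\tau^j\mathsf F]=\tau^{j+1}\mathsf H,\qquad[\tau\mathsf H,\sigma\tau^j\mathsf F]=-2\sigma\tau^{j+1}\mathsf F.
\]
Thus it contains $\sigma\tau^j\mathsf F$ for $j\ge0$ and $\tau^j\mathsf H$ for $j\ge1$. These elements give $D_j$ and $\Delta_j$.

Finally, $D_j\hat\rho\equiv\sigma\tau^j(\hat\varphi_0/\hat\varphi_1)'$, and the last factor is nonzero at $\lambda=0$. For $J\ge d_0+dj$ we get
\begin{equation}\label{eq:tri}
D_j\hat\rho_i=0\ \text{ for }i<d_0+dj,\qquad D_j\hat\rho_{d_0+dj}\ne0.
\end{equation}
In characteristic zero, elements on which some $K$-linear derivations have a nonsingular matrix are algebraically independent over $K$. By~\eqref{eq:tri} this criterion applies to the first $N$ of the series $\hat\rho_{d_0+dj}$, for any $N$.
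\end{proof}

\section{The approximation exponents}\label{sec:main}

The plan is to remove from the eigenfunction its zero at $\lambda=\lambda_x$. What remains is asymptotic to a multiple of $\hat\varphi_1$, and its logarithmic derivative can be recovered from the killing rate by differentiation and arithmetic. A good approximation of the killing rate must then carry many of the independent series found above.

For $x\ge A_0$ and $|\lambda|<\lambda_{A_0}$, put $\varphi(x,\lambda)\triangleq\EV_x[e^{\lambda S_{A_0}}]$. This function solves~\eqref{eq:ode}, and we extend it as a solution to all $x>0$. It is holomorphic in $\lambda$, and $\varphi(x,0)=1$.

\begin{lemma}\label{lem:factor}
There is $\delta>0$ such that, for $|\lambda|\le\delta$ and small $x$,
\begin{equation}\label{eq:factor}
\varphi(x,\lambda)=(\ell(x)-\lambda)\,U(x,\lambda),\qquad U=\beta(\lambda)\,\varphi_1\,(1+R),
\end{equation}
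where $\ell(x)=\lambda_x$, the function $\beta$ is holomorphic without zeros, and $R$ is flat uniformly in $\lambda$. The germ $\ell$ is analytic, positive, increasing and flat, and $\ell'/\ell$ is a unit of $\T$.
\end{lemma}
\begin{proof}
Write $\varphi=\beta_0(\lambda)\varphi_0+\beta_1(\lambda)\varphi_1$, so that $\beta_0(0)=1$ and $\beta_1(0)=0$. Let $\mathfrak s=\exp(-\int p)$ be the scale density. The function $y=\partial_\lambda\varphi(x,0)$ satisfies $(y'/\mathfrak s)'=-w/\mathfrak s<0$ and $y'(A_0)\ge0$. So $y'$ exceeds a positive multiple of $\mathfrak s$ near $0$, and $y$ is not tempered. As $\partial_\lambda\varphi_0(x,0)$ is tempered, $\beta_1'(0)\ne0$.

Choose $\delta$ so that $\beta\triangleq-\beta_1/\lambda$ has no zeros in $|\lambda|\le\delta$. The ratio $\varphi_0/\varphi_1$ is flat uniformly in $\lambda$. By Rouch\'e's theorem, for small $x$ the function $\varphi(x,\cdot)$ has exactly one zero in the disc, namely
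\[
\ell(x)=\frac1{2\pi i}\oint_{|\lambda|=\delta}\lambda\,\partial_\lambda\log\Bigl(1+\frac{\beta_0\varphi_0}{\beta_1\varphi_1}\Bigr)\,d\lambda.
\]
This germ is analytic and flat. Define $U$ and $R$ by~\eqref{eq:factor}. Then $R$ is uniformly flat on the circle $|\lambda|=\delta$, and hence in the disc by the maximum principle. At $\lambda=0$ we get $\ell=1/U(x,0)$. Thus $\ell'/\ell\sim p$, and $\ell'/\ell$ is a unit of $\T$. The zero is real because it is unique. It is positive because, for $\lambda\le0$, equation~\eqref{eq:ode} with $\varphi(A_0)=1$ and $\varphi'(A_0)\le0$ gives $\varphi\ge1$ on $(0,A_0]$. Hence $\ell$ increases on some interval $(0,x_0]$.

It remains to identify $\ell$. Take $A<x_0$ so small that $\varphi>0$ on $[x_0,A_0]\times[0,\ell(A)]$. If $0<\lambda<\ell(A)$, then $\varphi(\cdot,\lambda)$ is bounded below on $[A,+\infty)$ by a positive constant. Optional stopping of $e^{\lambda t}\varphi(X_t,\lambda)$ then gives $\EV_x[e^{\lambda S_A}]<+\infty$, so $\lambda_A\ge\ell(A)$. If the inequality were strict, $\EV_x[e^{\ell(A)S_A}]$ would be a solution of~\eqref{eq:ode} on $(A,+\infty)$ that is at least $1$. By the strong Markov property at $S_{A_0}$ it would be proportional to $\varphi(x,\ell(A))$, which vanishes at $x=A$. This is impossible.
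\end{proof}

Put $\rho\triangleq U'/U=\sum_j\rho_j\lambda^j$. By Lemma~\ref{lem:factor}, $\rho$ is tempered uniformly in $|\lambda|\le\delta$, and $\rho_j$ has the asymptotic expansion $\hat\rho_j$. For $\kappa>0$, the ideal $\ell^\kappa\T$ is closed under differentiation, and $1+\ell^\kappa\T$ is a multiplicative group.

We begin with a construction, which is Bernoulli's method of locating a pole. By~\eqref{eq:factor}, the coefficients of $\varphi'/\varphi=\sum_jv_j\lambda^j$ are
\begin{equation}\label{eq:v}
v_j=\ell'\ell^{-j-1}+\rho_j.
\end{equation}
By~\eqref{eq:ode}, they also satisfy
\begin{equation}\label{eq:vode}
v_0=0,\qquad v_1'+pv_1=-w,\qquad v_j'+pv_j=-\sum_{0<i<j}v_iv_{j-i},\quad j\ge2.
\end{equation}
So $K(v_1,\dots,v_N)$ is a differential field, and its analytic elements have order at most $N$. For $N\ge2$ it contains
\begin{equation}\label{eq:bern}
\ell_N\triangleq v_{N-1}/v_N\in\ell\,(1+\ell^{N-1}\T).
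\end{equation}
Together with the trivial choice $f=0$, this gives
\begin{equation}\label{eq:easy}
\kappa_N\ge\max\{N,1\}.
\end{equation}

We turn to lower bounds on the error. Let $f$ be tempered, with $f-\ell=O(\ell^{\kappa'})$ for some $\kappa'>0$. Then
\begin{equation}\label{eq:interp}
f-\ell\in\ell^\kappa\T\quad\text{for every }\kappa<\kappa'.
\end{equation}
Indeed, for $u=f-\ell$ and $k>j$, Taylor's formula gives
\[
|u^{(j)}(x)|\le C_k\bigl(h^{-j}\sup|u|+h^{k-j}\sup|u^{(k)}|\bigr),
\]
with suprema over $[x-h,x]$. Taking $h=\ell(x)^\varepsilon$, with $\varepsilon$ small and then $k$ large, we get $u^{(j)}=O(\ell^\kappa)$ for every $j$.

For $\kappa>0$, let $\I_\kappa$ be the ideal of $\T[[\lambda]]$ formed by the series whose coefficient of $\lambda^j$ lies in $\ell^{\kappa-j}\T$ for every $j<\kappa$. Note that $\I_\kappa\I_{\kappa'}\subset\I_{\kappa+\kappa'}$, and that $\ell$, $\ell'$ and $\lambda$ lie in $\I_1$.

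\begin{lemma}\label{lem:recon}
Let $J\ge0$ be an integer, $J+1<\kappa<J+2$, and $f-\ell\in\ell^\kappa\T$. Then there is a polynomial $\tilde\rho\in K\langle f\rangle[\lambda]$ with $\tilde\rho-\rho\in\I_{\kappa-1}$. In particular, $K\langle f\rangle$ contains germs with the asymptotic expansions $\hat\rho_0,\dots,\hat\rho_J$.
\end{lemma}
\begin{proof}
Substitution of~\eqref{eq:factor} into~\eqref{eq:ode} gives
\[
\ell''+p\ell'+2\ell'\rho=(\lambda-\ell)(\rho'+\rho^2+p\rho+\lambda w).
\]
Expand $\rho=\sum_jc_j(x)(\lambda-\ell)^j$, where $c_j\in\T$ by Cauchy's formula. Comparing powers of $\lambda-\ell$, we find
\begin{equation}\label{eq:rec}
c_0=-\frac12\Bigl(p+\frac{\ell''}{\ell'}\Bigr),\qquad
(j+3)\,\ell'c_{j+1}=c_j'+pc_j+\sum_{i=0}^jc_ic_{j-i}+w\,(\ell\,\delta_{j0}+\delta_{j1}),
\end{equation}
where $\delta_{ij}$ is Kronecker's symbol. Define $\tilde c_j\in K\langle f\rangle$ by~\eqref{eq:rec} with $f$ in place of $\ell$. We claim that
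\[
\tilde c_j-c_j\in\ell^{\kappa-1-j}\T,\qquad0\le j\le J.
\]
For $j=0$ this holds because $f'/\ell'\in1+\ell^{\kappa-1}\T$. If it holds up to some $j<J$, then the two right-hand sides in the recursion differ by an element of $\ell^{\kappa-1-j}\T$. Division by $f'$ costs one power of $\ell$, and the claim follows for $j+1$.

Set $\tilde\rho=\sum_{j\le J}\tilde c_j(\lambda-f)^j$. By the claim, $\tilde\rho$ differs from $\sum_{j\le J}c_j(\lambda-\ell)^j$ by an element of $\I_{\kappa-1}$. By Cauchy's formula for the remainder, the latter sum differs from $\rho$ by an element of $(\lambda-\ell)^{J+1}\T[[\lambda]]\subset\I_{J+1}\subset\I_{\kappa-1}$.
\end{proof}

Let $N\ge1$ and $J=d_0+d(N-1)$, and suppose that a tempered $f$ approximates $\ell$ with an exponent greater than $J+1$. By~\eqref{eq:interp}, $f$ is flat and nonzero. By Lemmas~\ref{lem:recon} and~\ref{lem:galois}, $K\langle f\rangle$ contains $N$ germs with algebraically independent expansions. By Lemma~\ref{lem:count}, $f$ has order at least $N+1$. Therefore
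\begin{equation}\label{eq:hard}
\kappa_N\le d(N-1)+d_0+1.
\end{equation}

For the martingale, \eqref{eq:easy} and~\eqref{eq:hard} give only $N\le\kappa_N\le2N-1$. We now take $\alpha=0$ and close the gap from both sides. Write $\lambda=s(1-s)/2$ with $s$ near $0$. The solution
\begin{equation}\label{eq:kummer}
x^s\,{}_1F_1(-s;2-2s;2/x)=2^{s-1}x\,e^{1/x}M_{1,\frac12-s}(2/x)
\end{equation}
of~\eqref{eq:ode} vanishes at $x=A$ when $\lambda=\lambda_A$, by~\eqref{eq:root}. So does $\varphi$. The two are therefore proportional for small $\lambda>0$, and by analyticity for all small $\lambda$, with a factor equal to $1$ at $\lambda=0$. We take $\varphi$ to be~\eqref{eq:kummer} from now on. This rescales $\beta$ and $U$ but leaves $\ell$, $\rho$ and the $v_j$ unchanged.

The additional ingredient is a contiguity relation that links $s$ with $-s$. Put
\[
\lambda_\pm\triangleq\pm s(1\mp s)/2,\qquad\varphi_\pm\triangleq\varphi(x,\lambda_\pm),\qquad\psi_\pm\triangleq x\varphi_\pm'-(1\mp s)\varphi_\pm.
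\]
With $\vartheta=x\,d/dx$, equation~\eqref{eq:ode} gives
\[
\vartheta\psi_\pm=\Bigl(\pm s-\frac2x\Bigr)\psi_\pm-\frac2x(1\mp s)\varphi_\pm,
\qquad\text{whence}\qquad
\vartheta^2\psi_\pm+\frac2x\,\vartheta\psi_\pm=s^2\psi_\pm.
\]
Thus $\psi_+$ and $\psi_-$ solve the same equation, and $\psi_-\vartheta\psi_+-\psi_+\vartheta\psi_-$ is a constant multiple of $e^{2/x}$. The constant is found from $\psi_\pm\sim(\pm2s-1)x^{\pm s}$ as $x\to+\infty$. We obtain
\begin{equation}\label{eq:wr}
2s\,\psi_+\psi_--\frac2x(1-s)\,\varphi_+\psi_-+\frac2x(1+s)\,\varphi_-\psi_+=2s(1-4s^2)\,e^{2/x}.
\end{equation}

The left-hand side is a bilinear form in the pairs $(\varphi_+,\varphi_+')$ and $(\varphi_-,\varphi_-')$, with coefficients in $\C[x,1/x,s]$. Let $\Omega=\sum_j\Omega_js^j$ be the value of the same form on the pairs
\begin{equation}\label{eq:pairs}
\frac{(\varphi_\pm,\varphi_\pm')}{U(x,\lambda_\pm)}=\bigl(\ell-\lambda_\pm,\ \ell'+(\ell-\lambda_\pm)\,\rho(x,\lambda_\pm)\bigr).
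\end{equation}
Since $\ell=1/U(x,0)$, identity~\eqref{eq:wr} becomes
\begin{equation}\label{eq:omega}
\Omega=2s\,e^{2/x}\ell^2\,\eta,\qquad
\eta\triangleq\frac{(1-4s^2)\,U(x,0)^2}{U(x,\lambda_+)\,U(x,\lambda_-)}=1+\sum_{j\ge1}\eta_js^{2j}.
\end{equation}
Recall that $\hat\varphi_1=x^2e^{2/x}\hat h_1$. By Lemma~\ref{lem:factor}, $e^{2/x}\ell$ is a unit of $\T$, and each $\eta_j$ is tempered with an asymptotic expansion $\hat\eta_j\in\C[[x]]$. These expansions are given by
\[
\hat\eta\triangleq1+\sum_{j\ge1}\hat\eta_js^{2j}=C(s)\,\frac{\hat\varphi_1(x,0)^2}{\hat\varphi_1(x,\lambda_+)\,\hat\varphi_1(x,\lambda_-)},
\]
where $C(s)$ does not depend on $x$.

We first use~\eqref{eq:omega} to improve the construction. Let $N\ge2$ be even. All $\Omega_j$ lie in $\ell\T$, and modulo $\ell\T$ the pairs~\eqref{eq:pairs} reduce to $-\lambda_\pm(1,\rho(x,\lambda_\pm))$. Cancelling $\lambda_+\lambda_-$ and writing $y_\pm=x\rho(x,\lambda_\pm)-1\pm s$, we see that every coefficient of the series
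\[
2s\,y_+y_--\frac2x(1-s)\,y_-+\frac2x(1+s)\,y_+
\]
lies in $\ell\T$. As $N-1$ is odd, the coefficient of $s^{N-1}$ has the form $2^{3-N}\{\rho_{N-1}-\Pi_N(\rho_0,\dots,\rho_{N-2})\}$, where $\Pi_N$ is a polynomial over $\mathbb Q[x,1/x]$. Next, \eqref{eq:v} and~\eqref{eq:bern} give
\[
\rho_j^*\triangleq v_j-v_N\ell_N^{\,N-j}\in\rho_j+\ell^{N-1-j}\T\subset\rho_j+\ell\T,\qquad0\le j\le N-2.
\]
Hence $\Pi_N(\rho_0^*,\dots,\rho_{N-2}^*)\in\rho_{N-1}+\ell\T$. Using~\eqref{eq:v} again, we get
\begin{equation}\label{eq:best}
f_N\triangleq\frac{v_{N-1}-\Pi_N(\rho_0^*,\dots,\rho_{N-2}^*)}{v_N}\in\ell\,(1+\ell^N\T).
\end{equation}
This function belongs to $K(v_1,\dots,v_N)$. With~\eqref{eq:easy} for $N=0$, we conclude that
\begin{equation}\label{eq:even}
\kappa_{2m}\ge2m+1,\qquad m\ge0.
\end{equation}

We now use~\eqref{eq:omega} to improve the lower bound on the error. Suppose that a tempered $f$ approximates $\ell$ with an exponent greater than $2m+1$. By~\eqref{eq:interp}, Lemma~\ref{lem:recon} applies with $J=2m$ and some $\kappa>2m+1$. Let $\tilde\Omega\in K\langle f\rangle[s]$ be the value of the bilinear form on the pairs~\eqref{eq:pairs} with $f,\tilde\rho$ in place of $\ell,\rho$.

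Define the ideals $\I_\kappa$ for series in $s$ in the same way as before; the substitutions $\lambda=\lambda_\pm$ respect them. Each entry of~\eqref{eq:pairs} lies in $\I_1$, and the replacement changes it by an element of $\I_\kappa$. So $\tilde\Omega-\Omega\in\I_{\kappa+1}$, and in particular
\[
\tilde\Omega_{2j+1}-\Omega_{2j+1}\in\ell^{\kappa-2m}\T,\qquad0\le j\le m.
\]
Here $\kappa-2m>1$. By~\eqref{eq:omega}, $\Omega_{2j+1}=\Omega_1\eta_j$, and $\Omega_1/\ell$ is a unit of $\T$. Therefore $\tilde\Omega_{2j+1}/\tilde\Omega_1$ differs from $\eta_j$ by a flat germ. Thus $K\langle f\rangle$ contains germs with the $2m+1$ expansions
\begin{equation}\label{eq:list}
\hat\rho_0,\hat\rho_2,\dots,\hat\rho_{2m},\qquad\hat\eta_1,\dots,\hat\eta_m.
\end{equation}

These series belong to $L_{2m}$. Since $\tau(0)=0$ and $\tau(\lambda_\pm)=-4\sin^2\pi s$, Lemma~\ref{lem:galois} gives, for $j\ge1$,
\[
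\Delta_j\hat\rho\equiv0\pmod{\lambda^{2m+1}},\qquad
\Delta_j\hat\eta\equiv-2(-4\sin^2\pi s)^j\,\hat\eta\pmod{s^{2m+1}}.
\]
Combine this with~\eqref{eq:tri} for $d=2$ and $d_0=0$. The matrix of $D_0,\dots,D_m,\Delta_1,\dots,\Delta_m$ on the series~\eqref{eq:list} is then triangular with nonzero diagonal, so the series are algebraically independent over $K$. By Lemma~\ref{lem:count}, $f$ has order at least $2m+2$. Consequently
\begin{equation}\label{eq:odd}
\kappa_{2m+1}\le2m+1,\qquad m\ge0.
\end{equation}

We can now state the results. The first theorem collects~\eqref{eq:easy}, \eqref{eq:hard} and the values of $d,d_0$ obtained from~\eqref{eq:tau}. Its assertion of infinite order holds because $\ell$ is itself tempered. The second theorem follows from~\eqref{eq:best}, \eqref{eq:even} and~\eqref{eq:odd}, since $\kappa_N$ is nondecreasing in $N$.

\begin{theorem}\label{thm:general}
For every diffusion satisfying {\rm(H1)} and {\rm(H2)} there are integers $d>d_0\ge0$ such that
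\[
N\le\kappa_N\le d(N-1)+d_0+1\quad\text{for all }N\ge1.
\]
In particular, the germ of $A\mapsto\lambda_A$ at $0+$ has infinite order. For the Shiryaev process~\eqref{eq:sde} with $\alpha<1/2$ and $2\alpha\notin\mathbb Z$, one has $\kappa_N=N$ for all $N\ge1$.
\end{theorem}

\begin{theorem}\label{thm:main}
For the Shiryaev martingale, $\kappa_N=2\lfloor N/2\rfloor+1$ for all $N\ge0$. More precisely, as $A\to0+$:
\begin{enumerate}
\item[\rm(a)] no tempered $f$ of order at most $N$ satisfies $f(A)-\lambda_A=O(\lambda_A^{\kappa_N+\varepsilon})$ with $\varepsilon>0$;
\item[\rm(b)] some tempered $f$ of order at most $N$ satisfies $f(A)-\lambda_A=O(A^{-C}\lambda_A^{\kappa_N})$ with $C=C(N)<+\infty$.
\end{enumerate}
\end{theorem}

For the quasi-stationary distribution itself we obtain the following.

\begin{corollary}\label{cor}
For the Shiryaev martingale, $\lambda_A$ satisfies no nontrivial algebraic differential equation over $\C(A)$ on any subinterval of $(0,A^*)$. The partial derivatives of $(A,x)\mapsto Q_A(x)$ generate a field whose transcendence degree over $\C$ is finite on $\{x>A>A^*\}$, and infinite on every nonempty connected open subset of $\{x>A,\ 0<A<A^*\}$.
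\end{corollary}
\begin{proof}
Let $\varphi$ be the function~\eqref{eq:kummer} with $0<s<1/2$. The expression $e^{-2/x}(\varphi'\partial_\lambda\varphi-\varphi\,\partial_\lambda\varphi')$ has derivative $2x^{-2}e^{-2/x}\varphi^2$ and tends to $0$ as $x\to+\infty$, so it is negative. Hence the root of~\eqref{eq:root} is simple. Being unique, it is analytic in $A\in(0,A^*)$. A differential equation on a subinterval would therefore hold on all of $(0,A^*)$, contrary to Theorem~\ref{thm:general}.

The density $q=\partial_xQ_A$ satisfies $\lambda_A=\{q'-(x^2q)''/2\}/q$. So the field in question contains $\lambda_A$ and all its derivatives, which proves the claim for $A<A^*$. For $A>A^*$, the formula of~\cite[Theorem~3.3]{PMS} places the field inside the one generated by $A$, $x$, $e^{1/A}$, $e^{1/x}$, and the values at $2/A$ and $2/x$ of four fixed Whittaker functions and their first derivatives.
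\end{proof}

The first nontrivial optimal formula is short. For $N=2$ we have $\Pi_2(\rho_0)=-(x\rho_0-1)^2-2\rho_0$. Solving~\eqref{eq:vode} with $v_j(+\infty)=0$ and substituting into~\eqref{eq:best}, we get
\[
\lambda_A=\frac{v_1+(1+Ah)^2-2h}{v_2}+O\bigl(A^{-C}e^{-6/A}\bigr),
\]
where
\[
v_1=e^{2/A}-1,\qquad v_2=4e^{2/A}\int_A^{+\infty}\sinh^2\frac1y\,dy,\qquad h=\frac{v_1^2}{v_2}.
\]
This uses one exponential and one integral. By Theorem~\ref{thm:main}, no tempered function of order at most three can replace the number $6$ by a larger one.

We end with two remarks on scope. First, the growth conditions in (H1) cannot simply be dropped, and a threshold such as $A^*$ is not in itself an obstacle to a closed form. If $dY_t=-\tanh(Y_t)\,dt+dB_t$, then $X_t=e^{Y_t}$ has rational coefficients. For $0<k<1$, the function $e^{-ky}(k\cosh y+\sinh y)$ is the principal eigenfunction to the right of its zero, with eigenvalue $(1-k^2)/2$. The killing rate of $X_t$ is therefore $2A^2/(1+A^2)^2$ for $A\le1$, and it equals $1/2$, the bottom of the essential spectrum, for $A\ge1$. Second, our theorems do not cover the martingale on $[0,A]$. There the killing rate tends to zero as $A$ approaches the regular singular point $+\infty$, where the Stokes phenomenon is absent.

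\begin{thebibliography}{99}

\bibitem{BKKP}
{\sc G.~Binyamini, A.~Kiro, G.~Kozma, and J.~Pila}, {\em Counting Bessel zeros and applications}, arXiv:2610.28477, 2026.

\bibitem{BP}
{\sc O.~Bournez and A.~Pouly}, {\em A universal ordinary differential equation}, Logical Methods in Computer Science, 16 (2020), no.~1.

\bibitem{CS}
{\sc P.~J. Cassidy and M.~F. Singer}, {\em Galois theory of parameterized differential equations and linear differential algebraic groups}, in Differential Equations and Quantum Groups, European Mathematical Society, Z\"urich, 2007, pp.~113--155.

\bibitem{CMS}
{\sc P.~Collet, S.~Mart\'inez, and J.~San Mart\'in}, {\em Quasi-Stationary Distributions: Markov Chains, Diffusions and Dynamical Systems}, Springer, 2013.

\bibitem{Dreyfus}
{\sc T.~Dreyfus}, {\em A density theorem in parametrized differential Galois theory}, Pacific Journal of Mathematics, 271 (2014), pp.~87--141; arXiv:1203.2904.

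\bibitem{JMU}
{\sc M.~Jimbo, T.~Miwa, and K.~Ueno}, {\em Monodromy preserving deformation of linear ordinary differential equations with rational coefficients.~I}, Physica D, 2 (1981), pp.~306--352.

\bibitem{Kolchin}
{\sc E.~R. Kolchin}, {\em Rational approximation to solutions of algebraic differential equations}, Proceedings of the American Mathematical Society, 10 (1959), pp.~238--244.

\bibitem{LPP}
{\sc K.~Li, A.~S. Polunchenko, and A.~Pepelyshev}, {\em Analytic evaluation of the fractional moments for the quasi-stationary distribution of the Shiryaev martingale on an interval}, arXiv:1904.02961, 2019.

\bibitem{Linetsky}
{\sc V.~Linetsky}, {\em Spectral expansions for Asian (average price) options}, Operations Research, 52 (2004), pp.~856--867.

\bibitem{PM}
{\sc R.~P\'erez-Marco}, {\em Convergence or generic divergence of the Birkhoff normal form}, Annals of Mathematics, 157 (2003), pp.~557--574.

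\bibitem{Pol}
{\sc A.~S. Polunchenko}, {\em On the quasi-stationary distribution of the Shiryaev--Roberts diffusion}, Sequential Analysis, 36 (2017), pp.~126--149.

\bibitem{PMS}
{\sc A.~S. Polunchenko, S.~Mart\'inez, and J.~San Mart\'in}, {\em A note on the quasi-stationary distribution of the Shiryaev martingale on the positive half-line}, arXiv:1711.05134, 2017.

\bibitem{Shiryaev}
{\sc A.~N. Shiryaev}, {\em On optimum methods in quickest detection problems}, Theory of Probability and Its Applications, 8 (1963), pp.~22--46.

\bibitem{Sibuya}
{\sc Y.~Sibuya}, {\em Perturbation of linear ordinary differential equations at irregular singular points}, Funkcialaj Ekvacioj, 11 (1968), pp.~235--246.

\bibitem{vdPS}
{\sc M.~van der Put and M.~F. Singer}, {\em Galois Theory of Linear Differential Equations}, Springer, Berlin, 2003.

\end{thebibliography}
\end{document}
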